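# For Follow-the-Leader, Expected Regret is Pseudo-Regret at a Random Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online linear optimisation with i.i.d losses, the expected regret can exceed the pseudo-regret by nearly $\sqrt T$ even when the optimal action is unique. We ask whether Follow-the-Leader can have small pseudo-regret on such an instance, and show that it cannot. Take any compact domain, and any loss distribution with finite variance and a unique optimal action. Either both regrets are bounded, or the expected regret is asymptotic to the mean pseudo-regret at a random later horizon, whose law does not depend on the instance. Hence every $O(T^\beta)$ pseudo-regret bound extends to the expected regret, and logarithmic bounds extend with the same leading constant. We also find the order of the expected regret on each instance, and show the Bernstein condition is necessary for fast polynomial rates. The variance cannot be replaced by any lower moment.

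**Keywords:** online optimisation, regret, Follow-the-Leader, Bernstein condition

## 1. Introduction

On turn $t$ of an online linear optimisation problem the player selects $x_t$ from a domain $X\subset\mathbb R^d$, observes a loss vector $\ell_t$, and pays $\ell_t\cdot x_t$. Suppose the loss vectors are i.i.d with mean $\bar\ell$, and let $y^*$ minimise $\bar\ell\cdot x$ over $X$. The *expected regret* and *pseudo-regret* are

$$\mathbb E[R_T]=\mathbb E\Big[\sum_{t=1}^T\ell_t\cdot x_t-\min_{x\in X}\sum_{t=1}^T\ell_t\cdot x\Big],\qquad \overline R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t\cdot(x_t-y^*)\Big].$$

The *gap* $G_T=\mathbb E[R_T]-\overline R_T$ is nonnegative and is the same for every algorithm. Anderson and Leith (2022) prove $G_T\to0$ for bounded losses when $y^*$ is unique and $X$ is a polytope. They also give curved domains where $y^*$ is unique and yet $G_T=\Omega(T^{1/2-\varepsilon})$.

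A large gap only stops us from extending a pseudo-regret bound if the pseudo-regret is much smaller than the gap. So we ask: *can this happen when $y^*$ is unique?* It happens trivially for the player who is told $y^*$. The question is about algorithms that must learn, and the basic such algorithm is Follow-the-Leader (FTL).

We answer it with a formula. Let $U$ be uniform on $(0,1)$, and write $\overline R^{\,+}_T=\mathbb E_U[\overline R_{\lceil T/U^2\rceil}]$. For losses with finite variance and a unique optimiser, either FTL has bounded expected regret or

$$\mathbb E[R_T]\sim\tfrac12\overline R_T+\tfrac12\overline R^{\,+}_T,\qquad\qquad \overline R^{\,+}_T\sim\sum_{t=1}^T\frac{G_t}{t}.\tag{1}$$

The first relation says to toss a fair coin, stop at time $T$ or $\lceil T/U^2\rceil$ accordingly, and measure the pseudo-regret. No curvature or margin condition is needed.

Later horizons appear because an instance can resemble a tie for a long time, and during that time FTL has a large gap and little pseudo-regret. Uniqueness forces every near-tie to be resolved eventually, and FTL pays while resolving it.

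It follows from (1) that the two regrets always have the same growth exponent. On the counterexample of Anderson and Leith, with boundary $y=|x|^\alpha$, their ratio tends to the constant $\alpha/2$.

### 1.1 Previous Bounds on the Two Regrets

Most earlier work gives sufficient conditions for small regret. Huang et al. (2017) bound the regret of FTL on polytopes and strongly convex domains. Anderson and Leith (2020, 2021) treat Lazy Gradient Descent on the same domains, and Tsuchiya and Ito (2024) need curvature only at the optimiser. Koolen et al. (2016) obtain fast rates from the Bernstein condition. On $\ell_p$ balls Mayo (2026) bounds the expected regret by estimating the pseudo-regret and the gap separately.

The closest work is by Yang and Yuan (2026). They find the local minimax risk of a single decision on a general convex domain. For Gaussian losses they show the empirical optimiser attains this rate when the support function has a local scaling limit. Their lower bounds concern the worst instance in a neighbourhood, so they do not bound the pseudo-regret of the given instance from below. For example, at a tie the local minimax risk has order $T^{-1/2}$ while the pseudo-regret can be zero. Our results concern one fixed instance and need no scaling limit.

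Several ingredients are classical. For two actions, $\sum_{t\le T}G_t/t$ is the expected maximum of a random walk (Kac, 1954; Spitzer, 1956), and bounded pseudo-regret follows from Hsu and Robbins (1947). The slope heuristic compares true and empirical excess risk in least-squares models (Arlot and Massart, 2009). Integral formulas for Gaussian suprema, similar in spirit to Theorem 4, appear in Pathak and Zhivotovskiy (2026). The use of truncated variances to make central limit errors summable is due to Friedman et al. (1966).

## 2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is eventually between two positive constants. The constants $c,C>0$ may depend on the instance and the algorithm, but never on time.

**Assumption 1** The domain $X\subset\mathbb R^d$ is compact.

**Assumption 2** The loss vectors are i.i.d with $\mathbb E\|\ell_t\|^2<\infty$, and $y^*$ is unique.

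Let $\Delta(x)$ and $\sigma(x)$ be the mean and standard deviation of $\ell_t\cdot(x-y^*)$. We ignore the trivial case $\sigma\equiv0$. Define

$$\kappa(v)=\max\{\sigma(x):x\in X,\ v\Delta(x)\le\sigma(x)\},\qquad\rho(T)=\int_0^{\sqrt T}\kappa(v)\,dv.$$

For two actions this gives the familiar $\rho(T)=\min\{\sigma\sqrt T,\sigma^2/\Delta\}$. Since $\kappa$ is nonincreasing, so is $\rho(T)/\sqrt T$, and

$$v\kappa(v)\le\rho(v^2).\tag{2}$$

By compactness and uniqueness, $\Delta(x)\to0$ forces $x\to y^*$. Hence $\kappa(v)\to0$ as $v\to\infty$, and $\rho(T)=o(\sqrt T)$.

We write $f_T\simeq g_T$ if for each $\varepsilon>0$ there is $C_\varepsilon$ with $|f_T-g_T|\le\varepsilon\rho(T)+C_\varepsilon$ for all large $T$.

**Assumption 3** For $t\ge1$ the action $x_{t+1}$ minimises $\sum_{s\le t}\ell_s\cdot x+\sqrt t\,r(x)$ over $X$. The regulariser $r$ is continuous, with $|r(x)-r(y^*)|\le\Lambda\sigma(x)$ for some constant $\Lambda$.

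FTL is the case $r=0$. The first action is arbitrary, and ties are broken by any measurable rule that uses only the past. We normalise so that $r(y^*)=0$. Put $e_t=\mathbb E[\Delta(x_{t+1})]$ and $\omega_T(t)=\min\{1,\sqrt{T/t}\}$. Since $P(\lceil T/U^2\rceil>t)=\omega_T(t)$ for integers $t\ge0$, we have

$$\overline R_T=\sum_{t=0}^{T-1}e_t,\qquad\overline R^{\,+}_T=\sum_{t=0}^\infty\omega_T(t)e_t.$$

## 3. Preliminaries

Write $\ell_t=\bar\ell+A\xi_t$, where the $\xi_t\in\mathbb R^m$ are i.i.d copies of a centred vector $\xi$ with identity covariance. Put $a(x)=A^\top(y^*-x)$, so that $\sigma(x)=\|a(x)\|$. Define

$$W_t=\frac{\xi_1+\dots+\xi_t}{\sqrt t},\qquad h_u(z)=\max_{x\in X}\{z\cdot a(x)-u\Delta(x)-r(x)\}.$$

The function $h_u(z)$ is nonnegative, and is convex and nonincreasing in $u$. A superscript $0$ means that $r$ is replaced by zero. Then $x_{t+1}$ attains $h_{\sqrt t}(W_t)$, and $G_t=\sqrt t\,\mathbb E[h^0_{\sqrt t}(W_t)]$. If $x$ attains $h_u(z)$ and $0<b<u$, then using $x$ in the maxima at $u\pm b$ gives

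$$\frac{h_u(z)-h_{u+b}(z)}b\le\Delta(x)\le\frac{h_{u-b}(z)-h_u(z)}b.\tag{3}$$

Our first lemma shows that $\rho$ controls all of these quantities.

**Lemma 1** Let $M(z)=1+\Lambda+\|z\|$ and $Q(u,M)=(M/u)\kappa(u/M)$. For $M\ge1$ we have

$$Q(u,M)\le M^2\frac{\rho(u^2)}{u^2},\qquad\int_0^TQ(\sqrt s,M)\,ds\le2M^2\rho(T).$$

If $x$ attains $h_u(z)$ then $\Delta(x)+h_u(z)/u\le Q(u,M(z))$. Moreover

$$|h_u(z)-h_u(z')|\le\big(M(z)+M(z')\big)\frac{\rho(u^2)}u\|z-z'\|.$$

**Proof** The first bound is (2) with $v=u/M$. The integral equals $2M^2\rho(T/M^2)$, which gives the second. If $x$ attains $h_u(z)$ then

$$h_u(z)+u\Delta(x)=z\cdot a(x)-r(x)\le M(z)\sigma(x).$$

Since $h_u\ge0$ this forces $\sigma(x)\le\kappa(u/M(z))$, and the third bound follows. Finally $h_u(z)-h_u(z')\le\sigma(x)\|z-z'\|$, and (2) gives $\sigma(x)\le M(z)\rho(u^2)/u$. Exchange $z$ and $z'$ to finish. ■

Note $Q$ is nondecreasing in $M$ and nonincreasing in $u$. Next let $N$ be a standard Gaussian vector in $\mathbb R^m$. Define $\Phi(u)=\mathbb E[h_u(N)]$, and let $-\psi$ be its right derivative. Then $\psi$ is nonnegative, bounded and nonincreasing.

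**Lemma 2** For $M=M(N)$ we have $c\kappa(u)\le\Phi(u)\le\mathbb E[M\kappa(u/M)]$. Hence $\int_0^{\sqrt T}\Phi(u)\,du\asymp\rho(T)$.

**Proof** The upper bounds come from Lemma 1. For the lower bounds, compare $y^*$ with the action attaining $\kappa(u)$. This gives $\Phi(u)\ge\kappa(u)\,\mathbb E[(N_1-1-\Lambda)^+]$. ■

From now on $n$ ranges over the powers of two above a large constant $n_0$, and $n(s)$ is the one with $n\le s<2n$. The matrices

$$\Sigma_n=\mathbb E[\xi\xi^\top;\|\xi\|\le\sqrt n]$$

increase to $I$, so we can assume $\Sigma_n\succeq I/2$. Define $\Phi_n,\psi_n$ like $\Phi,\psi$ but with $\Sigma_n^{1/2}N$ in place of $N$. By (3) and Lemma 1,

$$\psi_n(u)+\Phi_n(u)/u\le C\rho(u^2)/u^2,\tag{4}$$

and likewise for $\psi,\Phi$. For $I/2\preceq\Sigma,\Sigma'\preceq I$, differentiating the Gaussian density along the segment from $\Sigma$ to $\Sigma'$ gives

$$\big|\mathbb Ef(\Sigma^{1/2}N)-\mathbb Ef(\Sigma'^{1/2}N)\big|\le C\|\Sigma-\Sigma'\|\,\mathbb E\big[(1+\|N\|^2)|f(N)|\big].\tag{5}$$

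To compare $W_t$ with a Gaussian we use the main theorem of Zhai (2018).

**Theorem 1** Let $Y_1,\dots,Y_k\in\mathbb R^m$ be i.i.d and centred, with covariance $V$ and $\|Y_i\|\le B$. Then $Y_1+\dots+Y_k$ and $\sqrt k\,V^{1/2}N$ can be coupled with $L^2$ distance at most $5\sqrt m\,B(1+\log k)$.

Since $\overline R^{\,+}_T$ involves all future times, we need errors that are summable over scales. The next lemma provides them, and is proved in the Appendix. Put

$$\delta_n=n^{-1/4}\log n+\mathbb E\min\big\{\|\xi\|^3/\sqrt n,\ \sqrt n\,\|\xi\|\big\}.$$

Summing two geometric series gives $\sum_n\min\{y^3/\sqrt n,\sqrt n\,y\}\le Cy^2$. Hence $\sum_n\delta_n<\infty$.

**Lemma 3** Let $n\le t<2n$ and $\widehat W_t=t^{-1/2}\sum_{i\le t}\xi_i\mathbf 1\{\|\xi_i\|\le\sqrt n\}$. Suppose

$$|f(z)|\le(1+\|z\|)^2,\qquad|f(z)-f(z')|\le n^{1/4}(1+\|z\|+\|z'\|)\|z-z'\|.$$

Then $|\mathbb Ef(\widehat W_t)-\mathbb Ef(\Sigma_n^{1/2}N)|\le C\delta_n$, where $C$ does not depend on $f$.

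## 4. Arbitrary Domains

**Theorem 2** Run FTL under Assumptions 1 and 2.

(a) If $\rho$ is bounded then so are $\mathbb E[R_T]$, $\overline R_T$ and $\sum_{t\le T}G_t/t$.

(b) If $\rho$ is unbounded then both relations in (1) hold, and $\mathbb E[R_T]\asymp\overline R^{\,+}_T\asymp\rho(T)$.

We prove this through three lemmas, which hold for every regulariser in Assumption 3. The first compares one scale with its Gaussian counterpart. The effect of a single large loss vector is measured by

$$j_t=\mathbb E\Big[\|\xi\|\,\kappa\Big(\frac t{2\|\xi\|}\Big);\ 2\|\xi\|^2>t\Big].$$

**Lemma 4** We have

$$\int_n^{2n}\big|e_{\lfloor s\rfloor}-\psi_n(\sqrt s)\big|\,ds\le C\delta_n\rho(n)+2\sum_{t=n}^{2n-1}j_t,\tag{6}$$

and for $n\le t<2n$,

$$\Big|\frac{G_t}t-\frac{\Phi_n^0(\sqrt t)}{\sqrt t}\Big|\le C\delta_n\frac{\rho(n)}n+2j_t.\tag{7}$$

**Proof** Fix $n\le t<2n$ and put $u=\sqrt t$ and $b=n^{1/4}$. Let $f^-(z)$ and $f^+(z)$ be the left and right sides of (3). Both are nonnegative. By (3) at $u-b$, both are at most $\Delta(x')$, where $x'$ attains $h_{u-b}(z)$. So Lemma 1 shows that $f^\pm$ satisfy the hypotheses of Lemma 3 after division by $C\rho(n)/n$.

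Let $B$ be the event that $\|\xi_i\|>\sqrt n$ for some $i\le t$. Outside $B$ we have $W_t=\widehat W_t$, so

$$\mathbb E[f^-(\widehat W_t)]-\mathbb E[f^-(\widehat W_t);B]\le e_t\le\mathbb E[f^+(\widehat W_t)]+\mathbb E[\Delta(x_{t+1});B].$$

We bound the terms on $B$ by summing over $i$, using $tP(\|\xi\|>\sqrt n)\le2\delta_n$. When $\|\xi_i\|>\sqrt n$, the sum $\widehat W_t$ equals the same sum without its $i$th term. That sum is independent of $\xi_i$ and has bounded second moment. Hence $\mathbb E[f^-(\widehat W_t);B]\le C\delta_n\rho(n)/n$.

For the other term put $M_i=M(W_t-\xi_i/u)$, which is independent of $\xi_i$. Since $M(W_t)\le M_i+\|\xi_i\|/u$, monotonicity gives

$$Q(u,M(W_t))\le Q(u,2M_i)+Q\Big(u,\frac{2\|\xi_i\|}u\Big)\le4M_i^2\frac{\rho(t)}t+\frac{2\|\xi_i\|}t\kappa\Big(\frac t{2\|\xi_i\|}\Big).$$

Therefore

$$\mathbb E[\Delta(x_{t+1});B]\le\mathbb E[Q(u,M(W_t));B]\le C\delta_n\rho(n)/n+2j_t.\tag{8}$$

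Now apply Lemma 3. By convexity the Gaussian means of $f^\pm$ lie between $\psi_n(u+b)$ and $\psi_n(u-b)$. So for $t\le s<t+1$,

$$|e_t-\psi_n(\sqrt s)|\le\psi_n(\sqrt s-2b)-\psi_n(\sqrt s+2b)+C\delta_n\rho(n)/n+2j_t.$$

Integrate over $[n,2n]$. After substituting $v=\sqrt s$ and bounding $2v\le2\sqrt{2n}$, the difference of the $\psi_n$ terms telescopes. By (4) it contributes at most

$$2\sqrt{2n}\cdot4b\cdot\psi_n(\sqrt n-2b)\le Cn^{-1/4}\rho(n).$$

This proves (6).

For (7) put $f=h_u^0/u$, so that $G_t/t=\mathbb Ef(W_t)$. By Lemma 1 we have $0\le f(z)\le Q(u,M(z))$, and $f$ satisfies the same rescaled hypotheses as $f^\pm$. Bound $\mathbb E[f(W_t);B]$ by (8) and $\mathbb E[f(\widehat W_t);B]$ as above, then apply Lemma 3. ■

The second lemma says these errors are negligible, even when summed over the infinite future.

**Lemma 5** We have $\sum_n\omega_T(n)\delta_n\rho(n)\simeq0$ and $\sum_{t\ge1}\omega_T(t)j_t\simeq0$ and $Tj_T\simeq0$.

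**Proof** Since $\rho(t)$ is nondecreasing and $\rho(t)/\sqrt t$ is nonincreasing, we have $\omega_T(n)\rho(n)\le\min\{\rho(n),\rho(T)\}$. So for every $K$ the first sum is at most $C\rho(K)+\rho(T)\sum_{n>K}\delta_n$. This proves the first claim.

For the second, fix $y>0$ and compare a decreasing sum with its integral:

$$\sum_{1\le t<2y^2}\omega_T(t)\,y\,\kappa\Big(\frac t{2y}\Big)\le2y^2\int_0^y\omega_T(2yv)\kappa(v)\,dv.$$

The last integral is at most $\rho(y^2)$. Splitting at $v=\sqrt T$ and using (2), it is also at most

$$\rho(T)+\frac{\rho(T)}{\sqrt T}\int_0^y\sqrt{\frac T{2yv}}\,dv=(1+\sqrt2)\rho(T).$$

Take $y=\|\xi\|$ and average. For every $K$ the second sum is then at most $2m\rho(K^2)+5\rho(T)\,\mathbb E[\|\xi\|^2;\|\xi\|>K]$. This proves the second claim.

Finally (2) gives $Tj_T\le2\rho(T)\,\mathbb E[\|\xi\|^2;2\|\xi\|^2>T]=o(\rho(T))$. ■

**Lemma 6** Under Assumptions 1–3 we have

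$$\overline R_T\simeq\int_0^T\psi(\sqrt s)\,ds=2\int_0^{\sqrt T}\Phi(u)\,du-2\sqrt T\,\Phi(\sqrt T),\tag{9}$$

$$\overline R^{\,+}_T-\overline R_T\simeq2\sqrt T\,\Phi(\sqrt T),\tag{10}$$

$$G_T\simeq\sqrt T\,\Phi^0(\sqrt T),\qquad\sum_{t=1}^T\frac{G_t}t\simeq2\int_0^{\sqrt T}\Phi^0(u)\,du.\tag{11}$$

**Proof** The weight $\omega_T$ varies by a factor of at most $\sqrt2$ on $[n,2n]$. So (6) and Lemma 5 give

$$\int_{n_0}^\infty\omega_T(s)\big|e_{\lfloor s\rfloor}-\psi_{n(s)}(\sqrt s)\big|\,ds\simeq0.\tag{12}$$

*The past.* Fix a power of two $K\ge n_0$. By (3) and Lemma 1, the right derivative of $h_u(z)$ in $u$ has size at most $Q(u,M(z))$. Applying (5) to this derivative gives

$$\int_K^T\big|\psi_{n(s)}(\sqrt s)-\psi(\sqrt s)\big|\,ds\le C\|I-\Sigma_K\|\,\mathbb E\Big[(1+\|N\|^2)\int_0^TQ(\sqrt s,M(N))\,ds\Big].$$

By Lemma 1 this is at most $C\|I-\Sigma_K\|\rho(T)$. Times before $K$ contribute a constant, and $\Sigma_K\to I$. Together with (12) this proves the approximation in (9). The equality is integration by parts.

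*The future.* By (12),

$$\int_T^\infty e_{\lfloor s\rfloor}\sqrt{T/s}\,ds\simeq2\sqrt T\int_{\sqrt T}^\infty\psi_{n(u^2)}(u)\,du.\tag{13}$$

Integrate one scale at a time. Uniqueness of $y^*$ gives $\rho(n)=o(\sqrt n)$, so by (4) the boundary term at infinity vanishes. Hence

$$\int_{\sqrt T}^\infty\psi_{n(u^2)}(u)\,du=\Phi_{n(T)}(\sqrt T)+\sum_{n>T}\big(\Phi_n(\sqrt n)-\Phi_{n/2}(\sqrt n)\big).$$

By (5) and Lemma 1, the term with index $n$ has size at most

$$C\|\Sigma_n-\Sigma_{n/2}\|\frac{\rho(n)}{\sqrt n}\le C\operatorname{tr}(\Sigma_n-\Sigma_{n/2})\frac{\rho(T)}{\sqrt T}.$$

The traces sum to $\operatorname{tr}(I-\Sigma_{n(T)})=o(1)$. In the same way $\Phi_{n(T)}(\sqrt T)-\Phi(\sqrt T)=o(\rho(T)/\sqrt T)$. So the left side of (13) is $\simeq2\sqrt T\,\Phi(\sqrt T)$, which is $O(\rho(T))$. The sum $\overline R^{\,+}_T-\overline R_T$ lies between that left side and $1+1/T$ times it. This proves (10).

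*The gap.* By (7) and Lemma 5,

$$G_T\simeq\sqrt T\,\Phi^0_{n(T)}(\sqrt T),\qquad\sum_{t\le T}\frac{G_t}t\simeq\sum_{n_0\le t\le T}\frac{\Phi^0_{n(t)}(\sqrt t)}{\sqrt t}.$$

Since $h^0_u(z)/u\le Q(u,M(z))$, the two uses of (5) above let us replace $\Phi_n^0$ by $\Phi^0$ in both expressions. Finally $\Phi^0(\sqrt t)/\sqrt t$ is nonincreasing, so its sum is within a constant of its integral over $[0,T]$. ■

**Proof of Theorem 2** For FTL we have $\Phi=\Phi^0$. Then (10) and (11) give $G_T\simeq\frac12(\overline R^{\,+}_T-\overline R_T)$, and so

$$\mathbb E[R_T]\simeq\tfrac12\overline R_T+\tfrac12\overline R^{\,+}_T.$$

Adding (9) and (10) gives

$$\overline R^{\,+}_T\simeq2\int_0^{\sqrt T}\Phi(u)\,du\simeq\sum_{t\le T}\frac{G_t}t.$$

The integral has order $\rho(T)$ by Lemma 2, and $0\le\overline R_T\le\overline R^{\,+}_T$. If $\rho$ is bounded then all these quantities are bounded. Otherwise all the errors are $o(\rho(T))$, which proves (b). ■

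We can now extend pseudo-regret bounds without knowing anything about the shape of the domain.

**Corollary 1** Let $0\le\beta<1/2$. Suppose $f$ is positive and nondecreasing, and $f(T)/T^\beta$ is eventually nonincreasing. In the setting of Theorem 2, if one of $\overline R_T$, $\mathbb E[R_T]$ and $\rho(T)$ is $O(f(T))$ then so are the others. If also $f\to\infty$ then

$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{f(T)}\le\frac{1-\beta}{1-2\beta}\,\limsup_{T\to\infty}\frac{\overline R_T}{f(T)}.$$

**Proof** Suppose $\overline R_t\le Kf(t)$ for large $t$. Then for large $T$,

$$\overline R^{\,+}_T\le Kf(T)(1+1/T)^\beta\,\mathbb E[U^{-2\beta}]=\frac{K+o(1)}{1-2\beta}f(T).$$

Now use Theorem 2 and $\overline R_T\le\mathbb E[R_T]$. ■

For $f(T)=\log(1+T)$ we can let $\beta\to0$, so the two upper limits are equal. Both regrets are always $O(\sqrt T)$. Hence for every $\beta\ge0$, one is $O(T^\beta)$ exactly when the other is.

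Anderson and Leith (2022) suggest the Bernstein condition (Bartlett and Mendelson, 2006) as a way to handle more domains. For polynomial rates it is also necessary.

**Corollary 2** In the setting of Theorem 2, let $0<\theta<1$ and $\beta=(1-\theta)/(2-\theta)$. Then $\overline R_T=O(T^\beta)$ if and only if there is $C$ with $\sigma(x)^2\le C\Delta(x)^\theta$ for all $x\in X$. Also $\overline R_T=O(1)$ if and only if $\int_0^\infty\kappa(v)\,dv<\infty$.

**Proof** By Corollary 1 we can replace $\overline R_T$ by $\rho(T)$. This gives the second claim. By (2), we have $\rho(T)=O(T^\beta)$ exactly when $\kappa(v)\le Cv^{2\beta-1}$ for all $v>0$. By the definition of $\kappa$, this says $\sigma(x)\le C(\Delta(x)/\sigma(x))^{1-2\beta}$ whenever $\sigma(x)>0$. Rearrange and use $\theta=(1-2\beta)/(1-\beta)$. ■

## 5. Examples

Uniqueness is needed in Theorem 2. For random signs on $X=[0,1]$ the pseudo-regret is zero and the gap has order $\sqrt T$ (Anderson and Leith, 2022, Lemma 3). In this section we test the constant in Corollary 1, its range of exponents, and the moment assumption.

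### 5.1 The Constant is Attained

Take the instance from Lemma 4 of Anderson and Leith (2022). The domain is $\{(x,y):|x|^\alpha\le y\le1\}$, where we allow any $\alpha>2$. The losses are $(\pm1,1)$ with fair signs. Then

$$h_u(z)=\max_{0\le x\le1}\{|z|x-ux^\alpha\}.$$

Rescaling $x$ and using monotone convergence gives $\Phi(u)\sim cu^{-1/(\alpha-1)}$. Put $\beta=(\alpha-2)/(2\alpha-2)$. Then (9) and (11) give $G_T\sim cT^\beta$ and $\overline R_T\sim2cT^\beta/(\alpha-2)$. Hence

$$\frac{\mathbb E[R_T]}{\overline R_T}\to\frac\alpha2=\frac{1-\beta}{1-2\beta}.$$

### 5.2 The Ratio Can Diverge at Exponent One Half

Keep the same losses and take the domain $\{(x,y):|x|\le1/2,\ e^{-1/|x|}\le y\le1\}$, reading $e^{-1/0}$ as zero. Fix $0<\varepsilon<1$. For large $u$,

$$\frac{|z|}{(1+\varepsilon)\log u}-u^{-\varepsilon}\le h_u(z)\le\frac{|z|}{(1-\varepsilon)\log u}+(|z|-u^\varepsilon)^+.$$

For the lower bound take $1/|x|=(1+\varepsilon)\log u$. For the upper bound split the domain at $1/|x|=(1-\varepsilon)\log u$.

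It follows that $\Phi(u)\sim\mathbb E|N|/\log u$, and so $\int_0^u\Phi\sim u\Phi(u)$. By Lemma 6 we get $\mathbb E[R_T]\asymp\sqrt T/\log T$, while $\overline R_T=o(\sqrt T/\log T)$.

### 5.3 Lower Moments Are Not Sufficient

With heavier tails, FTL can avoid paying for its near-ties. In the next example, each near-tie is resolved while a rare large loss, which has not yet occurred, makes a different action look best.

**Lemma 7** Let $1<p<2$. There is a compact convex domain in $\mathbb R^3$, and an i.i.d loss sequence with $\mathbb E\|\ell_t\|^p<\infty$ and a unique optimiser, with the following property. FTL has $\overline R_T=O(T^\beta)$ for some $\beta<1/2$, but $\mathbb E[R_T]\ge T^{1/2-o(1)}$ along a subsequence.

**Proof** Choose $0<\varepsilon<1/4$ with $p(1/2+2\varepsilon)<1+\varepsilon$, and put $\beta=(1-\varepsilon)/2$. For a rapidly increasing sequence $n_k\ge e^k$ define

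$$\Delta_k=n_k^{-1/2},\qquad\mu_k=n_k^{\varepsilon-1/2},\qquad q_k=n_k^{-1-\varepsilon}.$$

We require $\Delta_{k+1}\le\Delta_k/2$ and $\sum_{j>k}\mu_j\le\Delta_k/2$ and $\sum_{j\ge k}q_j\le2q_k$.

Let $v_k=(1/k,0,\Delta_k)$ for odd $k$ and $v_k=(0,1/k,\Delta_k)$ for even $k$. Let $X$ be the convex hull of the compact set $\{0,v_1,v_2,\dots\}$. Take a fair sign $\chi$ and Bernoulli variables $B_k$ with means $q_k$, all independent. Put $\zeta_k=\mu_k(1-B_k/q_k)$ and

$$\ell=\Big(-\chi-\sum_{k\text{ even}}\zeta_k,\ \ -\chi-\sum_{k\text{ odd}}\zeta_k,\ \ 1\Big).$$

The $L^p$ norm of $\zeta_k$ is at most $2n_k^{1/2+2\varepsilon-(1+\varepsilon)/p}$, which is summable. So $\mathbb E\|\ell\|^p<\infty$ and $\bar\ell=(0,0,1)$, and the unique optimiser is the origin.

Fix $k$ and $t$, and let $g_k=-\sum_{s\le t}\ell_s\cdot v_k$. Let $Y$ and $Y'$ be the parts of $g_k$ and $g_{k+1}$ that come from $\chi$ and from the $\zeta_j$ with $j<k$. Each is a sum of $t$ bounded centred i.i.d terms. Below, $C_k$ denotes constants depending only on $k$ and $n_1,\dots,n_{k-1}$.

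The variable $\zeta_k$ affects $v_{k+1}$ but not $v_k$. Since each $\zeta_j\le\mu_j$, we have $g_k\le Y-t\Delta_k/2$. Let $F$ be the event that some $B_j$ with $j\ge k$ equals one in the first $t$ turns. It is independent of $Y$ and has probability at most $2tq_k$. Outside $F$ we have

$$g_{k+1}\ge Y'+t\mu_k/(k+1)-t\Delta_k/2.$$

If $v_k$ is a leader then $g_k\ge0$ and $g_k\ge g_{k+1}$. So $Y\ge t\Delta_k/2$, and outside $F$ also $Y-Y'\ge t\mu_k/(k+1)$. Hoeffding's inequality gives

$$P(v_k\text{ is a leader after }t\text{ turns})\le e^{-t\mu_k^2/C_k}+2tq_ke^{-t/(C_kn_k)}.$$

Multiply by $\Delta_k$ and sum over $1\le t<T$. The result is at most

$$C_kn_k^{-1/2}\Big(\min\{T,n_k^{1-2\varepsilon}\}+n_k^{-1-\varepsilon}\min\{T,n_k\}^2\Big)\le2C_kn_k^{-\varepsilon/2}T^\beta.$$

Here we used $\min\{T,y\}^i\le T^\beta y^{i-\beta}$ for $i=1,2$. Choose each $n_k$ so large that $2C_kn_k^{-\varepsilon/2}\le2^{-k}$. FTL plays a convex combination of leaders from $\{0,v_1,v_2,\dots\}$, so $\overline R_T\le e_0+T^\beta$.

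On the other hand, Jensen's inequality conditional on the signs gives

$$G_T\ge\mathbb E\Big[\Big(\frac1k\sum_{t\le T}\chi_t-T\Delta_k\Big)^+\Big]\ge\frac{\sqrt T}{4k}-T\Delta_k.$$

For $T=\lfloor n_k/(64k^2)\rfloor$ this is at least $\sqrt T/(8k)=T^{1/2-o(1)}$. ■

## 6. Variants of the Main Theorem

Our first variant allows a regulariser. Lazy Gradient Descent on a convex domain, with step size $\eta/\sqrt t$, corresponds to $r(x)=\|x-x_1\|^2/(2\eta)$. It satisfies Assumption 3 whenever the covariance of $\ell_t$ is nonsingular, as does every Lipschitz regulariser.

**Theorem 3** Under Assumptions 1–3, either $\rho$ and $\mathbb E[R_T]$ are both bounded, or $\mathbb E[R_T]\asymp\overline R^{\,+}_T\asymp\rho(T)$. Hence the first claim of Corollary 1 and all of Corollary 2 hold for these algorithms.

**Proof** Lemmas 2 and 6 and the bound (4) give everything except the lower bound on $\mathbb E[R_T]$. Put $u=\sqrt T$ and $P_T=\int_0^T\psi(\sqrt s)\,ds$, so that $u^2\psi(u)\le P_T$. For $K\ge1$ convexity gives $\Phi(u)\le\Phi(Ku)+Ku\psi(u)$. Split the upper bound in Lemma 2 according to whether $M\le K$, and use (2), to get

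$$\Phi(Ku)\le C\kappa(u)+C\rho(T)/(Ku),$$

where $C$ does not depend on $K$. Therefore

$$c\rho(T)\le2\int_0^u\Phi=P_T+2u\Phi(u)\le(1+2K)P_T+Cu\kappa(u)+C\rho(T)/K.$$

Fix $K$ large enough to absorb the last term. Lemma 2 gives $\kappa(u)\le C\Phi^0(u)$, and so $\rho(T)\le C(P_T+u\Phi^0(u))$. Finally $P_T+u\Phi^0(u)\simeq\mathbb E[R_T]$ by Lemma 6. ■

So for nonsingular noise, Lazy Gradient Descent and FTL have the same order of expected regret on every compact convex domain.

Our second variant concerns Gaussian losses. Here the first relation in (1) holds at every horizon and in every dimension, up to half the pseudo-regret of one turn.

**Theorem 4** In the setting of Theorem 2, suppose the losses are Gaussian. Then for every $T\ge1$,

$$0\le\tfrac12\overline R_T+\tfrac12\overline R^{\,+}_T-\mathbb E[R_T]\le\tfrac12e_T.$$

**Proof** Each $W_t$ is a standard Gaussian vector, and $\Phi(u)\to0$ by (4). Hence

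$$2G_T=2\sqrt T\,\Phi(\sqrt T)=\int_T^\infty\psi(\sqrt s)\sqrt{T/s}\,ds.$$

By (3) we have $\psi(\sqrt s)\le e_t$ for $s>t$, and $\psi(\sqrt s)\ge e_t$ for $s<t$. So the integral lies between $\sum_{t>T}\omega_T(t)e_t$ and $\sum_{t\ge T}\omega_T(t)e_t$. The second sum is $\overline R^{\,+}_T-\overline R_T$, and it exceeds the first by $e_T$. ■

## 7. Summary and Conclusions

A unique optimal action does not make the gap small, but it does let the pseudo-regret of FTL determine its expected regret. The relation (1) holds on every compact domain, for all losses with finite variance, unless both regrets are bounded. It extends polynomial and logarithmic pseudo-regret bounds to the expected regret with the best possible constant. It also shows that the Bernstein condition characterises the polynomial rates of FTL on each such instance.

Outside the Gaussian case our results are asymptotic, and the error terms depend on the dimension and the distribution. Finding their sharp dependence on the dimension remains open. We also do not know whether a similar relation holds for natural bandit algorithms.

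## Appendix

**Proof of Lemma 3** Fix $K$ so large that the conditional covariance $V$ of $\xi$ given $\|\xi\|\le K$ is nonsingular. Let $\mu$ be the conditional mean and $\pi=P(\|\xi\|\le K)$. Assume $n_0\ge K^2$. Let $J=\{i\le t:\|\xi_i\|\le K\}$. Put $\eta_i=\mu$ for $i\in J$, and $\eta_i=\xi_i\mathbf 1\{\|\xi_i\|\le\sqrt n\}$ otherwise. Then

$$\sqrt t\,\widehat W_t=\sum_{i\le t}\eta_i+\sum_{i\in J}(\xi_i-\mu).$$

The $\eta_i$ are i.i.d with $\|\eta_i\|\le\sqrt t$ and $\mathbb E\|\eta_i\|^2\le m$. Their mean satisfies

$$\|\mathbb E\eta_i\|\le\mathbb E[\|\xi\|;\|\xi\|>\sqrt n]\le m/\sqrt n.$$

Hence $\widehat W_t$ and all the normalised sums below have uniformly bounded second moments.

First we replace the sum over $J$. Condition on $J$ and on the $\xi_i$ with $i\notin J$. Theorem 1 couples this sum with $\sqrt{|J|}\,V^{1/2}N$ at $L^2$ distance at most $C\log n$. The conditional law of $N$ is always standard, so $N$ is independent of $J$ and the $\eta_i$. Also

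$$\mathbb E\big(\sqrt{|J|}-\sqrt{\pi t}\big)^2\le\frac{\operatorname{Var}|J|}{\pi t}\le1.$$

Put $H=t^{-1/2}\sum_i\eta_i$ and $\Gamma=(\pi V)^{1/2}N$. Then $\widehat W_t$ and $H+\Gamma$ are at $L^2$ distance at most $Cn^{-1/2}\log n$. By Cauchy-Schwarz,

$$|\mathbb Ef(\widehat W_t)-\mathbb Ef(H+\Gamma)|\le Cn^{-1/4}\log n.$$

Next we replace $H$ by Lindeberg's method. Let $F(z)=\mathbb Ef(z+\Gamma)$. The covariance of $\Gamma$ is fixed and nonsingular. Differentiating its density shows the derivatives of $F$ up to order three are bounded by $C(1+\|z\|)^2$.

Replace the $\eta_i$ one at a time by independent centred Gaussians with covariance $\mathbb E[\eta_i\eta_i^\top]$. In the Taylor expansion of $F$ the second-order terms cancel. So each replacement changes the expectation by at most

$$C\Big(\frac{\|\mathbb E\eta_1\|}{\sqrt t}+\frac{1+\mathbb E\|\eta_1\|^3}{t^{3/2}}\Big).$$

The sum of these $t$ errors is at most $C\delta_n$. The resulting vector, including $\Gamma$, is a centred Gaussian with covariance $\pi V+\mathbb E[\eta_1\eta_1^\top]=\Sigma_n$. ■

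## References

Daron Anderson and Douglas J. Leith. Lazy online gradient descent is universal on polytopes. arXiv:2004.01739, 2020.

Daron Anderson and Douglas J. Leith. Online lazy gradient descent is universal on strongly convex domains. In *Advances in Neural Information Processing Systems*, 2021.

Daron Anderson and Douglas J. Leith. Expected regret and pseudo-regret are equivalent when the optimal arm is unique. *Journal of Machine Learning Research*, 23:1–12, 2022.

Sylvain Arlot and Pascal Massart. Data-driven calibration of penalties for least-squares regression. *Journal of Machine Learning Research*, 10:245–279, 2009.

Peter L. Bartlett and Shahar Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135:311–334, 2006.

N. Friedman, M. Katz, and L. H. Koopmans. Convergence rates for the central limit theorem. *Proceedings of the National Academy of Sciences*, 56:1062–1065, 1966.

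P. L. Hsu and Herbert Robbins. Complete convergence and the law of large numbers. *Proceedings of the National Academy of Sciences*, 33:25–31, 1947.

Ruitong Huang, Tor Lattimore, András György, and Csaba Szepesvári. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.

Mark Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21:501–509, 1954.

Wouter M. Koolen, Peter Grünwald, and Tim van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *Advances in Neural Information Processing Systems*, 2016.

Jack J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

Reese Pathak and Nikita Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

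Frank Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.

Taira Tsuchiya and Shinji Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. arXiv:2402.12868, 2024.

Hanbo Yang and Ming Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

Alex Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.
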